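\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mx}{mx}

\begin{document}

\title{How Many Random Bits Does Multi-Block ADMM Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{ADMM, block coordinate descent, derandomization, oracle complexity}

\begin{abstract}
We study methods for $m$-block convex problems that use $R$ random bits in their entire run. For a separable objective with linear constraints and a KKT point, we give a fixed-order ADMM whose error after $S$ sweeps is $O((\sqrt{m/2^R}+\log m)/S)$ with probability $0.9$. In high dimension, no method whose block order depends only on its random bits can improve the first term. For a smooth objective that couples the blocks, random bits are worth exponentially less. Every method that chooses the order of a sweep before starting it, even from all earlier information, has worst-case error $\Omega((1+m/(R+1))/S^2)$ in high dimension. For unconstrained problems we attain this bound up to a factor subpolynomial in the dimension and the inverse accuracy. For such methods, nearly reaching the randomized rate therefore takes about $\log_2m$ bits in the separable case and about $m$ bits in the coupled case.
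\end{abstract}

\maketitle

\section{Introduction.}

The alternating direction method of multipliers (ADMM) solves a large problem by working on one block of variables at a time. Its multi-block form applies to
\begin{equation}\label{eq:sep}
\min\ \theta(x)=\sum_{i=1}^m\theta_i(x_i)\qquad\text{s.t.}\quad Ax=\sum_{i=1}^mA_ix_i=b .
\end{equation}
Here $m\ge2$, each $A_i$ has full column rank, and each $\theta_i$ is closed, proper and convex. A constraint $x_i\in\chi_i$ is included in $\theta_i$. We assume that there is a KKT pair $(x^*,\lambda^*)$, and that we know $X,Y>0$ with
\[
\sum_i\|A_ix_i^*\|^2\le X^2,\qquad\|\lambda^*\|\le Y .
\]
A \emph{call} to block $i$ returns the minimizer of $\theta_i(x_i)+\frac\rho2\|A_ix_i-c\|^2$, for any chosen $c$ and $\rho>0$. A \emph{sweep} consists of $m$ calls, with repetitions allowed.

Cyclic ADMM can diverge for three blocks \cite{CHYY}. Sun, Luo and Ye \cite{SLY} showed that a new random permutation in each sweep (RP-ADMM) gives convergence in expectation on nonsingular linear systems. Gao, Xu and Zhang \cite{GXZ} sample the blocks independently. They obtain an $O(1/S)$ error bound after $S$ sweeps for \eqref{eq:sep}, with no factor that grows with $m$. Both methods spend about $m\log_2m$ random bits per sweep.

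Xu, Xu and Ye \cite{XXY} proposed to derandomize RP-ADMM with a forward and a backward sweep, and proved convergence for a zero objective. Other deterministic remedies are Gaussian back substitution \cite{HTY}, the symmetric Gauss-Seidel decomposition \cite{LST}, and proximal Jacobi steps \cite{DLPY}. Derandomization has a price, however. Cyclic and symmetrized coordinate descent can be $m^2$ times slower than the randomized version \cite{SY,XXS}. For finite sums, every deterministic method loses a factor $\sqrt m$ \cite{WS}.

The same question arises when a smooth coupling term $f$ is added to the objective, as in \cite{CLLY,GXZ}. The simplest case, in which ADMM becomes block coordinate descent, is
\begin{equation}\label{eq:cou}
\min\ f(x_1,\dots,x_m).
\end{equation}
Here $f$ is convex and differentiable, $\nabla_if$ is $L$-Lipschitz in $x_i$, and some minimizer has $\|x^*\|\le X$. A call to block $i$ returns $f(x)$ and $\nabla_if(x)$ at any chosen $x$. Accelerated random coordinate descent has error $O(LX^2/S^2)$ \cite{Nes}, while the accelerated gradient method has error $O(mLX^2/S^2)$. Sun and Ye \cite{SY} asked whether a gap between deterministic and randomized coordinate descent is unavoidable.

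In this paper we measure how much randomness the faster rates require. An \emph{algorithm with $R$ random bits} is a list of $2^R$ deterministic measurable algorithms, indexed by a uniformly random \emph{seed}. It learns about $\theta_i$ or $f$ only through calls, and is otherwise unrestricted. Its order is \emph{preset} if the seed determines the sequence of blocks called. More generally, its order is \emph{sweepwise} if the blocks of each sweep are chosen at the start of that sweep, from the seed and all earlier answers. We prove the following bounds on the error after $S$ sweeps, up to absolute constants.

\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
 & separable: $\|Ax-b\|/X$ & coupled: $(f(x)-f(x^*))/(LX^2)$\\\hline
lower bound & $\sqrt{m/2^R}\,/S$ & $(1+m/(R+1))/S^2$\\
(for every seed) & preset orders, Theorem \ref{thm:lowsep} & sweepwise orders, Theorem \ref{thm:lowcou}\\\hline
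upper bound & $(\sqrt{m/2^R}+\log m)/S$ & the same up to a subpolynomial\\
(probability $0.9$) & Corollary \ref{cor:sep} & factor, Theorem \ref{thm:upcou}
\end{tabular}
\end{center}

The upper bounds use preset orders. The lower bounds need high dimension, as specified in the theorems.

For \eqref{eq:sep} the bounds agree up to a constant when $2^R\le m/\log^2m$. In this range each random bit is worth a factor $\sqrt2$. A total of $\log_2m$ bits gives the randomized rate up to a factor $\log m$, at every accuracy. For \eqref{eq:cou}, a factor $\sqrt2$ in the number of sweeps requires \emph{doubling} the number of bits. In particular, no pseudorandom generator with an $o(m)$-bit seed preserves the worst-case rate of accelerated coordinate descent.

Section \ref{sec:madmm} presents the method for separable problems, and Section \ref{sec:recycle} the method for coupled problems. Section \ref{sec:ex} constructs the examples that give the lower bounds. Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change.

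\section{M-ADMM.}\label{sec:madmm}

The multilevel ADMM (M-ADMM) draws one order and keeps it. By adding empty blocks, for which $A_ix_i=0$, we may assume $m=2^d$. We may also assume $R\le d-1$, since further bits will not be used.

We first describe the $N=2^R$ orders. Number both blocks and positions from $0$ to $m-1$. Identify each number with its vector of binary digits in $\mathbb F_2^d$, most significant digit first. Let $q=\max\{R+1,\lceil d/2\rceil\}$. Split $\xi\in\mathbb F_2^d$ into its first $d-q$ digits $\xi'$ and its last $q$ digits $\xi''$. After padding $\xi'$ with zeros, regard both as elements of the field $\mathbb F_{2^q}$ through a fixed basis. The seeds are any $N$ distinct nonzero elements $a$ of this field. The map
\[
T_a(\xi',\xi'')=(\xi',\ a\xi''+a^2\xi')
\]
is $\mathbb F_2$-linear and invertible. Seed $a$ puts block $T_a^Tt$ in position $t$. From now on we index the blocks by position.

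For $0\le l\le d$, divide the positions into $2^l$ consecutive intervals of equal length, called the intervals of level $l$. Let $(J_l)_{ts}=1$ if $t$ and $s$ lie in the same interval of level $l$, and $(J_l)_{ts}=0$ otherwise. Thus $J_0=\one\one^T$ and $J_d=I$. Set
\[
H=\sum_{l=0}^dw_lJ_l,\qquad w_0=1,\qquad w_l=2^{-l/2}+\frac1d\quad(l\ge1).
\]
The matrix $H$ is positive definite, and its diagonal entries equal $W=\sum_lw_l<5$. Write $H=WI+E+E^T$ with $E$ strictly lower triangular, and let
\[
K=E-E^T,\qquad Q=H+K=WI+2E .
\]
Then $Q^T=H-K$. These matrices act blockwise on tuples $u=(u_t)$ of vectors of the same size as $b$. We write $\one\lambda=(\lambda,\dots,\lambda)$.

\begin{algorithm}[H]
\caption{M-ADMM}\label{alg:m}
\raggedright
Let $\beta>0$. Draw the seed, and set $u_t^0=b/m$ and $\lambda^0=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Forward optimization. For $t=0,\dots,m-1$, compute
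\[
\tilde x_t^k=\arg\min_{x_t}\Big\{\theta_t(x_t)+\Big\langle\lambda^k+2\beta\sum_{s<t}H_{ts}(\tilde u_s^k-u_s^k),\,A_tx_t\Big\rangle+\frac{\beta W}2\|A_tx_t-u_t^k\|^2\Big\}
\]
and set $\tilde u_t^k=A_t\tilde x_t^k$.
\item Back substitution and dual update. Find $u^{k+1}$ and $\lambda^{k+1}$ with
\[
\beta Q^T(u^{k+1}-\tilde u^k)+\one(\lambda^{k+1}-\lambda^k)=\beta Q(\tilde u^k-u^k),\qquad\sum_tu_t^{k+1}=b .
\]
\end{enumerate}
After $S$ sweeps, return $\bar x^S=\frac1S\sum_{k<S}\tilde x^k$.
\end{algorithm}

Step 1 is one sweep, and Step 2 makes no calls. Eliminating $u^{k+1}$ from Step 2 leaves an equation for $\lambda^{k+1}$ with the scalar coefficient $\one^TQ^{-T}\one$, which is positive because $Q+Q^T=2H$. With running sums over the intervals, an iteration needs $O(m\log m)$ vector operations besides its calls.

Let $u_t^*=A_tx_t^*$ and $e^k=u^k-u^*$. The blocks of every $e^k$ sum to zero. Also $\|e^0\|\le X$, because $-e^0$ is $u^*$ minus its mean. The order affects our bound only through
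\[
\Delta^2=\sum_{l=1}^d\frac{\|e^0\|_{J_l}^2}{w_l}.
\]

\begin{theorem}\label{thm:det}
For every order and every $S\ge1$,
\[
\max\big\{|\theta(\bar x^S)-\theta(x^*)|,\ Y\|A\bar x^S-b\|\big\}\le\frac{14\beta\Delta^2+2Y^2/\beta}{S}.
\]
\end{theorem}

\begin{proof}
Fix a vector $\mu$, and let $\nu^k=\lambda^k-\mu$. Since $K$ is skew-symmetric, $\ip{e^k}{\beta Ke^k-\one\nu^k}=0$. Hence the following three expressions agree:
\begin{align}
\Psi^k&=\beta^2\|e^k\|_H^2+\|\beta Ke^k-\one\nu^k\|_{H^{-1}}^2\label{eq:psi}\\
&=\|\beta Qe^k-\one\nu^k\|_{H^{-1}}^2=\|\beta Q^Te^k+\one\nu^k\|_{H^{-1}}^2 .\nonumber
\end{align}
Put $g=-\one\lambda^k-\beta Q(\tilde u^k-u^k)$. Step 1 gives $A_t^Tg_t\in\partial\theta_t(\tilde x_t^k)$. Let $\tilde e=\tilde u^k-u^*$ and $y=g+\one\mu+\beta K\tilde e$. The definition of $g$ and Step 2 become
\[
\beta Qe^k-\one\nu^k=\beta H\tilde e+y,\qquad\beta Q^Te^{k+1}+\one\nu^{k+1}=\beta H\tilde e-y .
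\]
Subtracting their squared $H^{-1}$-norms, we get
\[
\Psi^k-\Psi^{k+1}=4\beta\ip{\tilde e}{g+\one\mu}\ge4\beta\big(\theta(\tilde x^k)-\theta(x^*)+\ip{\mu}{A\tilde x^k-b}\big).
\]
Summation and convexity give
\begin{equation}\label{eq:gap}
\theta(\bar x^S)-\theta(x^*)+\ip\mu{A\bar x^S-b}\le\frac{\Psi^0}{4\beta S}.
\end{equation}

It remains to bound $\Psi^0$. For an interval $I$, write $v_I=\sum_{t\in I}v_t$, and let $I^-$ and $I^+$ be its left and right halves. Grouping the pairs $s<t$ by the smallest interval containing both gives
\[
\ip v{Ke^0}=\sum_{l=0}^{d-1}(w_0+\dots+w_l)\sum_{I\text{ of level }l}\big(\ip{v_{I^+}}{e^0_{I^-}}-\ip{v_{I^-}}{e^0_{I^+}}\big).
\]
By the Cauchy-Schwarz inequality, this is at most
\[
5\sum_{l=1}^d\|v\|_{J_l}\|e^0\|_{J_l}\le5\|v\|_H\Delta .
\]
Thus $\|Ke^0\|_{H^{-1}}\le5\Delta$. From $H\succeq J_0$ we get $\|\one\mu\|_{H^{-1}}\le\|\mu\|$. From $J_0e^0=0$ and $w_l\le2$ we get $\|e^0\|_H^2\le4\Delta^2$. So \eqref{eq:psi} yields $\Psi^0\le54\beta^2\Delta^2+2\|\mu\|^2$.

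Now maximize the left side of \eqref{eq:gap} over $\|\mu\|\le2Y$. The result follows on combining this with the KKT inequality $\theta(\bar x^S)-\theta(x^*)\ge-Y\|A\bar x^S-b\|$.
\end{proof}

\begin{remark}
With $H=\frac12(J_0+I)$ instead, Step 1 is the usual ADMM sweep. The intermediate levels serve to control the skew-symmetric part $K$. Algorithm \ref{alg:m} is a Peaceman-Rachford splitting \cite{LM} in the metric $H$. Triangular splittings of this type appear in \cite{BCN,HTY}. The dyadic decomposition of a triangular matrix is classical; see \cite{Osw} for logarithmic bounds of this kind for Gauss-Seidel.
\end{remark}

We next show that our short list of orders makes $\Delta$ small on average. Let
\[
\Gamma=\sqrt{m/2^R}+\log_2m .
\]

\begin{lemma}\label{lem:seed}
The mean of $\Delta^2$ over the seeds is at most $C\Gamma^2X^2$.
\end{lemma}

\begin{proof}
In the original numbering of the blocks, $e^0$ does not depend on the seed. Expand it as $\sum_\xi\hat e_\xi\psi_\xi$ in the orthonormal basis $\psi_\xi(i)=m^{-1/2}(-1)^{\xi\cdot i}$. Then $\hat e_0=0$ and $\sum_\xi\|\hat e_\xi\|^2\le X^2$. In the numbering by positions, $\psi_\xi$ becomes $\psi_{T_a\xi}$. This is an eigenvector of $J_l$. Its eigenvalue is $2^{d-l}$ if all digits of $T_a\xi$ after the first $l$ vanish, and zero otherwise.

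The first case forces $a\xi''+a^2\xi'$ into a set of $\max\{1,2^{l-d+q}\}$ values. For $\xi\ne0$ this is a nonconstant polynomial in $a$ of degree at most two, so it takes each value at most twice. Hence
\[
\mathbb E\|e^0\|_{J_l}^2\le\frac2N(2^{d-l}+2^q)X^2 .
\]
Use $1/w_l\le2^{l/2}$ for the first term and $1/w_l\le d$ for the second. This gives
\[
\mathbb E\Delta^2\le\frac2N(3m+2^qd^2)X^2 .
\]
Finally, $2^q\le2N+2\sqrt m$ and $d^2\sqrt m\le Cm$.
\end{proof}

Markov's inequality now gives the upper bound for separable problems.

\begin{corollary}\label{cor:sep}
Let $\beta=Y/(\Gamma X)$. On every problem \eqref{eq:sep} satisfying the assumptions of Section 1, at least $90\%$ of the $2^R$ seeds give, for all $S\ge1$,
\[
\|A\bar x^S-b\|\le\frac{C\Gamma X}S,\qquad|\theta(\bar x^S)-\theta(x^*)|\le\frac{C\Gamma XY}S .
\]
\end{corollary}

\section{Seed Recycling.}\label{sec:recycle}

For \eqref{eq:cou} we solve a sequence of proximal subproblems, as in \cite{LMH}, and use the same random bits for all of them. This is legitimate if the subproblems do not depend on those bits. We arrange that by the shifted rounding of Saks and Zhou \cite{SZ}. A related method in \cite{JKSW} reuses samples by adding fresh noise.

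\begin{theorem}\label{thm:upcou}
For every integer $D\ge1$ there is a constant $C_D$ with the following property. Let $n$ be the dimension of $x$, let $0<\varepsilon\le1$, and put $\Lambda=\log(2n/\varepsilon)$. If $R\ge C_D\Lambda^2(m/\varepsilon)^{1/(2D)}$, then an algorithm with $R$ random bits and a preset order finds, with probability at least $0.9$, a point with $f(x)-f(x^*)\le\varepsilon LX^2$ in at most
\[
C_D\Lambda^{D+2}\sqrt{\frac{1+m/R}{\varepsilon}}
\]
sweeps.
\end{theorem}

\begin{proof}
Scale so that $L=X=1$. If $v=v_1+\dots+v_s$, with the $v_j$ in distinct blocks, then
\begin{equation}\label{eq:group}
f(x+v)\le\frac1s\sum_jf(x+sv_j)\le f(x)+\ip{\nabla f(x)}v+\frac s2\|v\|^2 .
\end{equation}
Let $p_\mu(c)$ be the minimizer of $\Phi(x)=f(x)+\frac\mu2\|x-c\|^2$. For $\delta\le1/10$, a \emph{$(\mu,\delta)$-solver} is a procedure that, for each fixed $c$ with $\|c-x^*\|\le1/\delta$, returns a point within $\delta$ of $p_\mu(c)$ with probability at least $1-\delta$.

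\emph{The innermost solver.} Let $G\le m$ be a power of two. Split the blocks into $G$ groups of size at most $s=\lceil m/G\rceil$, and take $\mu=s$. Starting from $c$, repeatedly take a gradient step for $\Phi$, with step size $1/(2s)$, in a uniformly random group. By \eqref{eq:group} and strong convexity, each step multiplies the expected gap by at most $1-1/(2G)$. The initial gap is at most $m/(2\delta^2)$. By Markov's inequality, $\lceil2G\log(m/\delta^5)\rceil$ steps give an $(s,\delta)$-solver. Each step uses at most $s$ calls and $\log_2G$ bits.

\emph{From $\kappa^2\mu$ to $\mu$.} Let $\kappa\ge2$ and $\hat x=p_\mu(c)$. Both $\|c-\hat x\|$ and $\|\hat x-x^*\|$ are at most $1/\delta$. Set
\[
J=\lceil2\kappa\log(4\kappa/\delta^2)\rceil,\qquad\gamma=\frac{\delta}{8\kappa^3\sqrt n},
\]
and let $B$ be the least power of two with $B\ge4nJ/\delta$. Draw $\zeta_0,\dots,\zeta_{J-1}$ independently and uniformly from $\{0,1/B,\dots,1-1/B\}$. Define an ideal sequence by $x^{-1}=x^0=c$ and
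\begin{gather*}
y^j=x^j+\frac{\kappa-1}{\kappa+1}(x^j-x^{j-1}),\qquad c^j=\kappa^{-2}c+(1-\kappa^{-2})y^j,\\
x^{j+1}=\gamma\big\lfloor p_{\kappa^2\mu}(c^j)/\gamma+\zeta_j\big\rfloor ,
\end{gather*}
where the shift and the floor act on each coordinate.

This is Nesterov's method for the Moreau envelope
\[
y\mapsto\min_x\Big\{\Phi(x)+\frac{(\kappa^2-1)\mu}2\|x-y\|^2\Big\},
\]
with an error of norm at most $\gamma\sqrt n$ in each gradient step. The envelope has minimizer $\hat x$ and condition number at most $\kappa^2$. For such a function and such errors, \cite[Proposition 4]{SLB} gives
\[
\|x^j-\hat x\|\le2\kappa e^{-j/(2\kappa)}\|x^0-\hat x\|+4\kappa^3\gamma\sqrt n .
\]
Thus $\|x^J-\hat x\|\le\delta$, and $\|c^j-x^*\|\le10\kappa/\delta$ for all $j$.

The actual procedure replaces $p_{\kappa^2\mu}$ by a $(\kappa^2\mu,\delta')$-solver, with $\delta'=\gamma/B$, and gives it the \emph{same} random string in all $J$ steps. The ideal point $c^j$ is independent of that string and of $\zeta_j$. So the solver fails at $c^j$ with probability at most $\delta'$. With probability at most $3n/B$, some coordinate of $p_{\kappa^2\mu}(c^j)/\gamma+\zeta_j$ is within $1/B$ of an integer. If neither event occurs for any $j$, the actual and ideal sequences coincide by induction. Since $J(\delta'+3n/B)\le\delta$, we have a $(\mu,\delta)$-solver. It runs the inner solver $J$ times and uses only $J\log_2B$ additional bits.

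\emph{Nesting.} Apply this construction $D$ times with $\kappa=\max\{2,(s/\varepsilon)^{1/(2D)}\}$. At the outermost level, take $c=0$, $\delta=\varepsilon/(10m)$ and $\mu=s\kappa^{-2D}\le\varepsilon$. Then $f(\hat x)\le f(x^*)+\varepsilon/2$ and $\|\nabla f(\hat x)\|=\mu\|\hat x\|\le\varepsilon$. By \eqref{eq:group}, every point within $\delta$ of $\hat x$ has error at most $\varepsilon$.

We have $\log(1/\delta')\le C\log(n\kappa/\delta)$, so the logarithms at all levels are $O_D(\Lambda)$. The method therefore uses $O_D(\Lambda^{D+1}\sqrt{s/\varepsilon})$ sweeps and at most $C_D'(G+\kappa)\Lambda^2$ bits, for some $C_D'$. Let $G$ be the largest power of two not exceeding $\min\{m,R/(2C_D'\Lambda^2)\}$. For large $C_D$, the assumption on $R$ ensures that $G$ exists and that at most $R$ bits are used. Since $s=O_D(\Lambda^2(1+m/R))$, the result follows.
\end{proof}

\begin{remark}
For smaller $R$, use the accelerated gradient method. Its $O(\sqrt{m/\varepsilon})$ sweeps exceed $\sqrt{(1+m/(R+1))/\varepsilon}$ by a factor $O_D(\Lambda(m/\varepsilon)^{1/(4D)})$. As $D$ is arbitrary, the latter count is attained for every $R$ up to a factor $(n/\varepsilon)^{o(1)}$.
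\end{remark}

\section{Worst-Case Examples}\label{sec:ex}

Each example is a single problem that is hard for all seeds of a given algorithm. Let $h=\lceil m/2\rceil$, so that $m-h\ge m/3$. Split each sweep into two \emph{rounds} of at most $h$ calls. Let $\Pi_{\omega,r}$ be the set of blocks called by seed $\omega$ in round $r$, enlarged by a fixed rule to size $h$.

We build chains of hidden directions along which an algorithm advances only one link per round. Such chains, and the use of random directions with a flat region around zero, come from Woodworth and Srebro \cite{WS}. We need two standard facts about independent $N(0,I/n)$ vectors in $\mathbb R^n$.

\begin{lemma}\label{lem:gauss}
\textup{(a)} A matrix with at most $n/16$ such columns has all its singular values in $[1/2,2]$ with probability at least $1-2\exp(-n/32)$.

\textup{(b)} Let $e$ be such a vector. Suppose that each $q_t$, $1\le t\le T$, is a function of $\ip{q_1}e,\dots,\ip{q_{t-1}}e$ and of variables independent of $e$. Then the projection of $e$ onto the span of the $q_t$ has norm greater than $\eta$ with probability at most $2^{T/2}\exp(-n\eta^2/4)$.
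\end{lemma}

\begin{proof}
Part (a) follows from \cite[Theorem II.13]{DS}. For (b), orthonormalize the $q_t$ in order. Given the past, each new coordinate of $e$ is $N(0,1/n)$. So $n$ times the squared norm is dominated by a $\chi^2_T$ variable. Apply Markov's inequality with $\mathbb E\exp(\chi_T^2/4)=2^{T/2}$.
\end{proof}

\subsection{Zero Objective Function.}

\begin{theorem}\label{thm:lowsep}
For all $m\ge2$, $R\ge0$ and $S\ge1$, there are $X>0$ and a dimension polynomial in $m$, $S$ and $2^R$ for which the following holds. For every algorithm with $R$ random bits and a preset order, there is a problem \eqref{eq:sep} with $A_i=I$ and $\lambda^*=0$, in which $\theta_i$ is the indicator of a compact convex set $\chi_i$, such that for every seed the output $x$ after $S$ sweeps either has some $x_i\notin\chi_i$ or satisfies
\[
\|Ax-b\|\ge\sqrt{\frac m{2^R}}\;\frac X{96S}.
\]
\end{theorem}

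\begin{proof}
A call is now a projection onto $\chi_i$. Append a sweep that projects each output block onto its set. It suffices to bound the residual of these last answers. There are $k=2S+2$ rounds in all. Let $N=2^R$ and $\eta=1/(8Nk^{3/2})$.

For each seed $\omega$, draw independent Gaussian vectors $e_1^\omega,\dots,e_k^\omega\in\mathbb R^n$, and put $e_{k+1}^\omega=0$. Call $e_r^\omega-e_{r+1}^\omega$ the link $(\omega,r)$. With $\mathcal B$ the closed ball of radius $2\eta$ about zero, define
\[
b=\sum_\omega e_1^\omega,\qquad\chi_i=\frac1{m-h}\sum_{(\omega,r):\,i\notin\Pi_{\omega,r}}\operatorname{conv}\big(\{e_r^\omega-e_{r+1}^\omega\}\cup\mathcal B\big).
\]
Choosing the link in every summand gives a point $x^*$. It is feasible, because each link belongs to $m-h$ blocks and the chains telescope. The coefficients of $x_i^*$ on the $Nk$ vectors have magnitude at most $3/m$. On the event of Lemma \ref{lem:gauss}(a) we may thus take $X=6\sqrt{Nk/m}$.

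Define an ideal run of seed $\omega$ as follows. In round $r$, answer a call by projecting onto the set $\chi_i'\subset\chi_i$ in which the summands $(\omega,s)$ with $s>r$ are replaced by $\mathcal B$. The called block has no summand $(\omega,r)$. Hence for $s\ge2$ the rounds before round $s$ do not depend on $e_s^\omega$.

Consider the span of the points queried in those rounds and of all the other Gaussian vectors. By Lemma \ref{lem:gauss} and a union bound, for a polynomially large $n$ we can fix the vectors so that (a) holds and every $e_s^\omega$, $s\ge2$, has projection of norm at most $\eta$ onto the corresponding span.

Let $x'$ be the ideal answer to a query $c$ in round $r$, and let $y=c-x'$. The set $\chi_i'$ is symmetric about the span of $c$ and its remaining links, so $y$ lies in that span. Therefore $\ip y{e_s^\omega-e_{s+1}^\omega}\le2\eta\|y\|$ for $s>r$. The support functions of $\chi_i$ and $\chi_i'$ then agree at $y$, so $x'$ is also the projection onto $\chi_i$. By induction, the ideal run is the actual run.

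Finally, choose $v$ with $\|v\|\le2\sqrt k$ whose inner product is $1$ with the vectors of chain $\omega$ and $0$ with all the others. Then $\ip vb=1$, and $v$ is orthogonal to every link except $(\omega,k)$. That link occurs in none of the sets $\chi_i'$. So the last answers satisfy $\ip v{\sum_ix_i}\le2\eta Nk\|v\|$, and
\[
\|Ax-b\|\ge\frac1{2\sqrt k}-2\eta Nk=\frac1{4\sqrt k}=\sqrt{\frac mN}\,\frac X{24k}.
\]
Since $k\le4S$, the proof is complete.
\end{proof}

\subsection{Coupled Objective Function.}

The previous example pays for a separate chain for each seed. With a coupled objective, all seeds can share one chain. We guard each link with one linear test per seed. The test vanishes when all blocks contribute equally, and it exceeds the link when only the blocks just called contribute. A smoothed maximum then hides the link, in the spirit of \cite{GN}. Smoothing a maximum of $2^R$ tests costs only a factor of order $R$.

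\begin{theorem}\label{thm:lowcou}
For all $m\ge2$, $R\ge0$, $S\ge1$ and $L,X>0$, there is a dimension polynomial in $m$, $S$ and $R$ for which the following holds. For every algorithm with $R$ random bits and a sweepwise order, there is a problem \eqref{eq:cou} such that for every seed the output $x$ after $S$ sweeps satisfies
\[
f(x)-f(x^*)\ge c_0\Big(1+\frac m{R+1}\Big)\frac{LX^2}{S^2}.
\]
\end{theorem}

\begin{proof}
By scaling, it suffices to treat one pair $L,X$. Let
\[
k=2S+1,\qquad p=\min\{R+1,m\},\qquad\rho=40k^{3/2},\qquad X=\rho/\sqrt m .
\]

\emph{The function.} Draw independent Gaussian vectors $e_{i,r}\in\mathbb R^n$ for $1\le i\le m$ and $1\le r\le k$. For $x_i\in\mathbb R^n$, put
\[
z_{i,r}=\ip{e_{i,r}}{x_i},\qquad\sigma_r=\sum_iz_{i,r},\qquad\sigma_0=20k,\qquad\ell_r=\sigma_r-\sigma_{r+1}.
\]
The $\ell_r$ are the links. For $1\le r<k$, let $\mathcal M_r$ be a nonempty family of at most $2^p$ sets of $h$ blocks, to be chosen below. Define the tests and their smoothed maximum by
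\[
v_{r,\Pi}=2\sigma_r-\frac{2m}{m-h}\sum_{i\notin\Pi}z_{i,r},\qquad M_r=\frac1p\log\sum_{\Pi\in\mathcal M_r}\exp(p\,v_{r,\Pi}).
\]
The coefficients of a test in the $z_{i,r}$ have magnitude at most $4$ and sum to zero. Also $0\le M_r-\max_\Pi v_{r,\Pi}\le1$.

Let $\mx(s,t)=\max\{s,t\}$ when $|s-t|\ge1$, and otherwise let
\[
\mx(s,t)=\frac{s+t}2+\frac{1+(s-t)^2}4 .
\]
This function is convex, $C^1$, and nondecreasing in each argument. It lies between $\max\{s,t\}$ and $\max\{s,t\}+\frac14$. With $\nu(x)=\sqrt{1+\|x\|^2/\rho^2}$, set
\[
f=\sum_{r=0}^{k-1}g_r,\qquad g_0=\mx(10\nu,\ell_0),\qquad g_r=\mx\big(10\nu,\mx(\ell_r,M_r)\big)\quad(r\ge1).
\]
Then $f$ is convex and $C^1$. For the next two steps, suppose that each matrix $(e_{i,1},\dots,e_{i,k})$ has its singular values in $[1/2,2]$.

\emph{Smoothness.} Differentiate along a unit vector $w$ in block $i$. Put $\alpha_r=|\ip{e_{i,r}}w|$ and $\alpha_0=0$, so that $\sum_r\alpha_r^2\le4$. We have
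\[
|\ell_r'|\le\alpha_r+\alpha_{r+1},\quad|M_r'|\le4\alpha_r,\quad M_r''\le16p\alpha_r^2,\quad|\nu'|\le\rho^{-1},\quad\nu''\le\rho^{-2}.
\]
For convex functions $s,t$ with Lipschitz derivatives along this line, almost everywhere
\[
|\mx(s,t)'|\le\max\{|s'|,|t'|\},\qquad\mx(s,t)''\le\tfrac12(s'-t')^2+\max\{s'',t''\}.
\]
Hence $g_r''\le C(p\alpha_r^2+\alpha_{r+1}^2+\rho^{-2})$. Since $k\le\rho^2$, we may take $L=Cp$.

\emph{The minimum.} There is a point $x^\circ$ with $z_{i,r}=20k/m$ for all $i,r$ and $\|x^\circ\|\le X$. All links and tests vanish there, so $f(x^\circ)=10k\nu(x^\circ)$. Since $f\ge10k\nu$ everywhere, a minimizer $x^*$ exists and has $\nu(x^*)\le\nu(x^\circ)$. Thus
\begin{equation}\label{eq:min}
\|x^*\|\le X,\qquad f(x^*)\le15k .
\end{equation}

\emph{Hiding the next link.} For $1\le r<k$, define
\[
f_r=g_0+\dots+g_{r-1}+\mx(10\nu,M_r)+10(k-1-r)\nu .
\]
This function involves no $e_{i,s}$ and no $\mathcal M_s$ with $s>r$. We claim that $f=f_r$ near $x$ if, for some $\Pi\in\mathcal M_r$,
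\begin{equation}\label{eq:small}
\sum_{i\notin\Pi}|z_{i,r}|\le\frac\nu{10}\qquad\text{and}\qquad\sum_i|z_{i,s}|\le\frac\nu{10}\quad\text{for all }s>r .
\end{equation}
Indeed, for $r<s<k$ we have $\mx(\ell_s,M_s)<2\nu$, so $g_s=10\nu$ near $x$. At stage $r$,
\[
\ell_r\le\sigma_r+0.1\nu,\qquad M_r\ge2\sigma_r-0.6\nu .
\]
If $M_r>\ell_r+1$, then $\mx(\ell_r,M_r)=M_r$ near $x$. Otherwise $\sigma_r\le1.7\nu$, and both $M_r$ and $\mx(\ell_r,M_r)$ are less than $4\nu$. In either case $g_r=\mx(10\nu,M_r)$ near $x$. This proves the claim.

\emph{Choosing the tests.} Run all seeds together, one round at a time. At the start of round $r$, every $\Pi_{\omega,r}$ is already determined, because the order is sweepwise. Let $\mathcal M_r$ be the family of these sets. It has at most $\min\{2^R,2^m\}\le2^p$ members. Answer all calls of round $r$ with $f_r$. This defines the families and an ideal run of each seed.

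Fix $\omega$, $i$ and $r$. The rounds before $r$ do not depend on $e_{i,r}$, and neither does $\mathcal M_r$. If $r<k$ and $i\notin\Pi_{\omega,r}$, the answers to $\omega$ in round $r$ depend on $e_{i,r}$ only through its inner products with the queried $x_i$. Lemma \ref{lem:gauss}(b) therefore applies to the $i$th blocks of the following points: all queries before round $r$, the queries of round $r$ if $r<k$ and $i\notin\Pi_{\omega,r}$, and the output if $r=k$.

Take $\eta=1/(10\rho\sqrt m)$ and $n=\lceil C(km+R)/\eta^2\rceil$. By a union bound over the $2^Rmk$ triples, we can fix the vectors so that the singular value bounds hold and $|z_{i,r}|\le\eta\|x_i\|$ at all these points. Since $\eta\sum_i\|x_i\|\le\nu/10$, every query of seed $\omega$ in round $r$ satisfies \eqref{eq:small} with $\Pi=\Pi_{\omega,r}$. By induction, each ideal run is the actual run on $f$.

\emph{The error.} The output of every seed has $\sigma_k\le\nu/10$. Hence
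\[
f(x)\ge\sum_{r=0}^{k-1}\ell_r\ge20k-\frac\nu{10}\ge20k-\frac{f(x)}{100},
\]
so $f(x)\ge19k$. By \eqref{eq:min},
\[
f(x)-f(x^*)\ge4k\ge c_0\,\frac mp\,\frac{LX^2}{S^2}.
\]
Finally, $m/p\ge\frac12(1+m/(R+1))$.
\end{proof}

\begin{remark}
Apart from the dimension, the proof uses $R$ only to bound $|\mathcal M_r|$. Suppose that every sweep follows one of $P$ fixed permutations. Then $|\mathcal M_r|\le P$, and the last estimate holds with $p=1+\log_2P$. This is true for any finite number of random bits, and even if the permutation is selected adaptively. Thus forward and backward sweeps, for which $P=2$, gain only a constant factor over full gradients in the worst case. The randomized rate needs $2^{\Omega(m)}$ different permutations.
\end{remark}

\section{Conclusions}

How far a block method can be derandomized depends on how the blocks interact. If they interact only through linear constraints, a multilevel correction lets one order, drawn from an explicit list of at most $m$, replace the whole random sequence at the cost of a factor $\log m$. Among preset orders, a list much shorter than $m/\log^2m$ cannot do this. If the blocks interact through a general smooth convex function, every sweepwise method needs $\Omega(m)$ random bits to reach the randomized rate.

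The lower bounds do not cover rules that react to answers within a sweep, and Theorem \ref{thm:lowsep} covers only preset orders. We also do not know whether the term $\log m$ in Corollary \ref{cor:sep}, or the dependence on the dimension in Theorem \ref{thm:upcou}, can be removed.

\begin{thebibliography}{99}\small
\bibitem{BCN} K. Bredies, E. Chenchene and E. Naldi. Graph and distributed extensions of the Douglas-Rachford method. \emph{SIAM J. Optim.} 34, 2024.
\bibitem{CHYY} C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. \emph{Math. Program.} 155, 2016.
\bibitem{CLLY} C. Chen, M. Li, X. Liu and Y. Ye. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. arXiv:1508.00193.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
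\bibitem{DLPY} W. Deng, M.-J. Lai, Z. Peng and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. \emph{J. Sci. Comput.} 71, 2017.
\bibitem{GXZ} X. Gao, Y. Xu and S. Zhang. Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969.
\bibitem{GN} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{HTY} B. He, M. Tao and X. Yuan. Alternating direction method with Gaussian back substitution for separable convex programming. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. Preprint, 2025.
\bibitem{LST} X. Li, D. Sun and K.-C. Toh. A block symmetric Gauss-Seidel decomposition theorem for convex composite quadratic programming and its applications. arXiv:1703.06629.
\bibitem{LMH} H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NIPS}, 2015.
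\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{Nes} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{Osw} P. Oswald. On the convergence rate of SOR: a worst case estimate. \emph{Computing} 52, 1994.
\bibitem{SZ} M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. System Sci.} 58, 1999.
\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{NIPS}, 2011.
\bibitem{SLY} R. Sun, Z.-Q. Luo and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. arXiv:1503.06387.
\bibitem{SY} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.
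\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{XXS} P. Xiao, Z. Xiao and R. Sun. Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366.
\bibitem{XXY} J. Xu, K. Xu and Y. Ye. A derandomized algorithm for RP-ADMM with symmetric Gauss-Seidel method. arXiv:1705.08389.
\end{thebibliography}

\end{document}
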